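# Fault Discernibility over Long Horizons: Sharp Asymptotics of the Angles Between Fault Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nullspace-based fault isolation, each fault class occupies a subspace of the residual space. Sheikhi et al. computed the dimension of the intersection of two single-channel subspaces, that is, the number of zero principal angles. We determine the size of all the other angles, for any discrete-time linear time-invariant system and any two additive fault classes, with exact dictionaries and an orthonormal parity basis. At horizon $L$, the $j$th nonzero angle has exact order $(j/L)^{\kappa_j}$, uniformly in $j$ and $L$. The exponents are computable integers bounded by twice the system order, and this bound is attained. If $\kappa_j\ge1$, the angle multiplied by $L^{\kappa_j}$ has a positive limit, which is explicit when the system has no eigenvalue on the unit circle. If $\kappa_1\ge1$, we also obtain the exact limiting minimax isolation error under white Gaussian residual noise.

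## I. INTRODUCTION

A diagnosis system has to tell faults apart from noisy measurements. Parity-space methods [2] remove the known input and the unknown state from a window of $L$ samples, which leaves a residual driven only by faults and noise. Sheikhi, Gleizer, Mohajerin Esfahani and Keviczky [1] attach a dictionary to each fault and classify the residual by its angle to the range of each dictionary. Their main theorem uses the zero count of [3] to give the dimension of the intersection of two such ranges. It concerns single actuators and sensors, and it assumes left invertibility and observability from every sensor. Related dimension identities for behaviors appear in [4].

A dimension count does not show how much noise isolation can tolerate, since subspaces with trivial intersection can be almost parallel. The missing information lies in the nonzero principal angles. Such angles have been used to compare models [5], [6] and to state isolability conditions for nonlinear systems [7]. A statistical measure of distinguishability on a given window is developed in [8]. Anguluri [9] finds the long-horizon behavior of the angle between one impulsive fault signature and the healthy subspace, for stable plants and for diagonalizable undamped plants. We are not aware of a previous determination of how the angles between two whole dictionaries depend on $L$.

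The closest mathematical results concern extreme eigenvalues of Toeplitz matrices. For scalar symbols, Kac, Murdock and Szegő [10] and Parter [11] express them through the order of a zero of the symbol and a clamped boundary value problem. Block symbols are studied in [12]. Our explicit constants have the form found in [10], [11]. In general, however, the frequency responses do not determine the answer: they can be orthogonal at every frequency while the smallest nonzero angle tends to zero.

**Contributions**: Theorem IV.5 extends the main theorem of [1] from the zero angles to all principal angles. It allows simultaneous faults and needs no invertibility, observability or stability assumption. Its first part, the dimension formula, is a routine consequence of the Kronecker form. The new content is the exact order of every nonzero angle, the limiting constant of every angle that tends to zero, and the resulting minimax error (Corollary IV.6). Two ideas are borrowed from other fields: reading the orders of small eigenvalues from a filtration, as in adiabatic limits [13], and Mosco's notion of convergence of subspaces [14].

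**Notation**. The unit circle is $\mathbb T$, and $\mathcal R(\cdot)$ denotes the range. A polynomial row $v=\sum_t v_tz^t$ has complex coefficients and is identified with $[v_0\ v_1\ \cdots]$. Its Euclidean norm $\|v\|$ equals its normalized $L^2(\mathbb T)$ norm. Modules are over $\mathbb C[z]$, and $Y[L]$ consists of the elements of $Y$ of degree less than $L$. For $\omega\in\mathbb T$, put $s=s_\omega=z/\omega-1$ and write
$$v=\sum_k[v]_{\omega,k}s^k,\qquad [v]_{\omega,k}=\sum_t\binom tk\omega^tv_t. \tag{1}$$
The order of vanishing of $v$ at $\omega$ is $\operatorname{ord}_\omega v$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on the system matrices.

## II. RESIDUALS AND PARITY RELATIONS

### A. System

Under fault class $i\in\{1,2\}$, the noise-free plant is
$$x_{k+1}=Ax_k+B_uu_k+B_if_k,\qquad y_k=Cx_k+D_uu_k+D_if_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. All matrices are real and otherwise arbitrary, so a class may consist of any set of actuators and sensors. The index $0$ means no fault, and the index $12$ refers to $[B_1\ B_2]$ and $[D_1\ D_2]$. For $\star\in\{0,1,2,12\}$, let
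$$G_\star(z)=C(zI-A)^{-1}B_\star+D_\star,\qquad P_\star(z)=\begin{bmatrix}A-zI&B_\star\\ C&D_\star\end{bmatrix}.$$
Let $\rho_\star$ be the normal rank of $G_\star$. Let $\chi_\star$ be the number of finite and infinite zeros of $P_\star$, with multiplicity, plus the sum of its right minimal indices. Here an infinite Kronecker block of size $k$ counts as $k-1$ zeros. For a minimal, left invertible subsystem, $\chi_\star$ is the zero count used in [1].

Finally, let $a(z)=\det(zI-A)$, and let $n_{\mathbb T}$ be the number of its zeros on $\mathbb T$, with multiplicity.

### B. Fault dictionaries

Let $\mathcal O_L$ be the extended observability matrix, and let $\mathcal T^u_L,\mathcal T^\star_L$ be the lower triangular block-Toeplitz matrices of Markov parameters. Let the rows of $\mathcal K^y_L$ be an orthonormal basis of the left nullspace of $\mathcal O_L$. For signals stacked over the window, the residual under class $i$ is
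$$r=\mathcal K^y_L(\mathbf y-\mathcal T^u_L\mathbf u)=\mathcal D^i_L\mathbf f,\qquad \mathcal D^i_L=\mathcal K^y_L\mathcal T^i_L .$$
Put $U_i=\mathcal R(\mathcal D^i_L)$ and $d_\cap(L)=\dim(U_1\cap U_2)$. Denote by
$$\theta_1(L)\le\theta_2(L)\le\cdots$$
the principal angles between $U_1$ and $U_2$ that lie in $(0,\pi/2)$. Once these are exhausted, set $\theta_j(L)=\pi/2$.

### C. Parity modules

Define the module
$$M_\star=\{v\in\mathbb C[z]^{1\times p}:\ vC(zI-A)^{-1}\text{ is polynomial and }vG_\star=0\}.$$

**Lemma II.1.** The space $M_\star[L]$ is the left nullspace of $[\mathcal O_L\ \mathcal T^\star_L]$. The module $M_\star$ has a basis of $p-\rho_\star$ rows whose degrees $\eta_l$ satisfy
$$\sum_l\eta_l=n-\chi_\star,\qquad \dim M_\star[L]=\sum_l\max(L-\eta_l,0).$$

*Proof.* The strictly proper part of $vC(zI-A)^{-1}$ is
$$\Big(\sum_tv_tCA^t\Big)(zI-A)^{-1}. \tag{2}$$
It vanishes exactly when $v$ annihilates $\mathcal O_L$. In that case the coefficients of $vG_\star$ are the blocks of $v\mathcal T^\star_L$. This proves the first claim.

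The map $v\mapsto(vC(zI-A)^{-1},v)$ is a degree-preserving isomorphism from $M_\star$ onto the polynomial left kernel of $P_\star$. The Kronecker form [15] gives a basis of this kernel whose degrees are the $p-\rho_\star$ left minimal indices, together with the dimension formula. Computed in the Kronecker form, the rank $n$ of the coefficient of $z$ in $P_\star$ equals $\sum_l\eta_l+\chi_\star$. ∎

Let $X=M_1\times M_2$ and $S(v_1,v_2)=v_1+v_2$. Put
$$M=SX,\qquad N=X\cap\ker S,\qquad W_L=S(X[L]).$$
The *splitting norm* of $v\in W_L$ is
$$|v|_L=\min\{\|x\|:\ x\in X[L],\ Sx=v\}.$$

**Lemma II.2.** Let $\sigma_j(L)=\sqrt2\sin(\theta_j(L)/2)$. With an empty minimum read as $\infty$,
$$\sigma_j(L)=\min\Big\{1,\ \min_{E\subseteq W_L,\ \dim E=j}\ \max_{0\ne v\in E}\frac{\|v\|}{|v|_L}\Big\}. \tag{3}$$

*Proof.* Two subspaces decompose the ambient space orthogonally into planes, each of which meets them in two lines at an angle in $(0,\pi/2)$, and a remainder on which their projectors commute [16]. Hence these angles are unchanged when both subspaces are replaced by their orthogonal complements. Moreover, the eigenvalues in $(0,1)$ of the sum of the two projectors are the numbers $1-\cos\theta$.

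After complexification, the isometry $r\mapsto r^\top\mathcal K^y_L$ maps $U_i^\perp$ onto $M_i[L]$. For $S$ restricted to $X[L]$, the operator $SS^*$ is the sum of the projectors onto $M_1[L]$ and $M_2[L]$. Now apply the Courant–Fischer principle on the orthogonal complement of $N[L]$. ∎

## III. DISCERNIBILITY EXPONENTS

### A. Contact of the frequency responses

Let $\bar M_i=\{v\in\mathbb C[z]^{1\times p}:vG_i=0\}$ and $\bar X=\bar M_1\times\bar M_2$. Then
$$a\bar X\subseteq X\subseteq\bar X.$$
If an element of $\bar X$ vanishes at $z_0$, its quotient by $z-z_0$ also lies in $\bar X$. Hence every basis of $\bar X$ is linearly independent at every point of $\mathbb C$.

The Smith form of $S$ on $\bar X$ gives a basis $(\bar x_l)$, nonzero polynomials $d_1\mid\cdots\mid d_q$, and rows $g_1,\dots,g_q$ of a unimodular matrix, such that
$$S\bar x_l=d_lg_l\quad(l\le q),\qquad S\bar x_l=0\quad(l>q). \tag{4}$$
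If $q=0$, every $\theta_j$ equals $\pi/2$, and we set all exponents to zero. From now on, assume $q\ge1$.

**Definition III.1.** The *contact order* is $\kappa=\max_{\omega\in\mathbb T}\operatorname{ord}_\omega d_q$.

For a fixed $\omega\in\mathbb T$, put $e_l=\operatorname{ord}_\omega d_l$ and $\hat g_l=[d_lg_l]_{\omega,e_l}$. Partition the indices into
$$I=\{l\le q:e_l=\kappa\},\qquad I'=\{l\le q:e_l<\kappa\},\qquad I''=\{l>q\}.$$
On $\mathbb C^I$, define the positive definite forms
$$\mathfrak a_\omega(c)=\operatorname{dist}\Big(\sum_{l\in I}c_l\hat g_l,\ \operatorname*{span}_{l\in I'}\hat g_l\Big)^2,\qquad 
\mathfrak b_\omega(c)=\operatorname{dist}\Big(\sum_{l\in I}c_l\bar x_l(\omega),\ \operatorname*{span}_{l\in I''}\bar x_l(\omega)\Big)^2 .$$
When $\kappa\ge1$, the *contact coefficients* at $\omega$ are the numbers $\gamma>0$ such that $\gamma^2/2$ is an eigenvalue of $\mathfrak a_\omega$ relative to $\mathfrak b_\omega$, counted with multiplicity.

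**Lemma III.1.**

(i) As $z\to\omega$ on $\mathbb T$, the nonzero principal angles between $\mathcal R(G_1(z))$ and $\mathcal R(G_2(z))$ that tend to zero have exact orders $|z-\omega|^{e_l}$, one for each $e_l\ge1$. Those of order $\kappa$ are asymptotic to $\gamma|z-\omega|^\kappa$, where $\gamma$ runs through the contact coefficients at $\omega$.

(ii) If $a(\omega)\ne0$, then $e_q$ is at most the multiplicity of $\omega$ as a transmission zero of $G_{12}$.

*Proof.* (i) Outside a finite set of points, the $\bar x_l(z)$ form a basis of the product of the left nullspaces of $G_1(z)$ and $G_2(z)$. As in Lemma II.2, an angle $\vartheta$ corresponds to a singular value $\sigma=\sqrt2\sin(\vartheta/2)$ of the sum map on this product. By (4), the nonzero singular values are comparable to the $|d_l(z)|$.

Consider $v=\sum_{l\le q}c_ls^{-e_l}d_l(z)g_l(z)$. Its squared norm tends to the positive definite form $\|\sum_lc_l\hat g_l\|^2$. The squared norm of its least preimage, multiplied by $|s|^{2\kappa}$, tends to $\mathfrak b_\omega(c_I)$. So the numbers $|s|^{2\kappa}/\sigma^2$ tend to the eigenvalues of the second form relative to the first. Minimizing the first form over $c_{I'}$ shows that the nonzero ones are the eigenvalues of $\mathfrak b_\omega$ relative to $\mathfrak a_\omega$.

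(ii) Write $\bar x_q=(v_1,v_2)$. Then $v_1G_{12}=(0,d_qg_qG_2)$ vanishes to order at least $e_q$ at $\omega$. Suppose that $e_q$ exceeds the multiplicity. The local Smith form of $G_{12}$ then shows that $v_1(\omega)=w(\omega)$ for some polynomial row $w$ with $wG_{12}=0$. Since $d_q(\omega)=0$, also $v_2(\omega)=-w(\omega)$. But $(w,-w)$ is a combination of the $\bar x_l$ with $l>q$, which contradicts independence at $\omega$. ∎

### B. Exponents created by undamped modes

Let $\Lambda$ consist of $1$ and the zeros of $ad_q$ on $\mathbb T$. Put
$$\psi=\prod_{\omega\in\Lambda}s_\omega,\qquad K=n+\kappa+1.$$
The *jet* of a row at $\omega\in\Lambda$ is its class modulo $s_\omega^K$. The finite-dimensional space of jets of $M$ carries two decreasing flags, indexed by $0\le k\le K$:
$$F^k=\text{jets of }\{v\in M:\operatorname{ord}_\omega v\ge k\},\qquad 
\tilde F^k=\text{jets of }\{Sx:x\in X,\ \operatorname{ord}_\omega x\ge k\}.$$

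Any two flags admit a common adapted basis. We can therefore choose $x_\alpha\in X$ and integers $0\le m_\alpha,k_\alpha<K$ with the following properties:

- The jets of the $Sx_\alpha$ form a basis of $F^0$.
- Those with $k_\alpha\ge k$ span $F^k$, and those with $m_\alpha\ge k$ span $\tilde F^k$.
- $\operatorname{ord}_\omega x_\alpha\ge m_\alpha$ and $\operatorname{ord}_\omega Sx_\alpha=k_\alpha$.

The *loss* $\delta_\alpha=k_\alpha-m_\alpha$ is nonnegative. We pool the indices $\alpha$ over all $\omega\in\Lambda$.

**Definition III.2.** The *exponent* $\kappa_j$ is the maximum of $\kappa$ and the $j$th largest loss. If there are fewer than $j$ indices, then $\kappa_j=\kappa$.

For $v\in M$, let $c_\alpha(v)$ be the coordinate with index $\alpha$ of the jet of $v$. The functional $c_\alpha$ vanishes on $F^{k_\alpha+1}$ and on $\tilde F^{m_\alpha+1}$. Consequently,
$$\begin{aligned}&c_\alpha(v)\text{ is a fixed linear function of }([v]_{\omega,k})_{k\le k_\alpha},\\ &c_\alpha(Sx)\text{ is a fixed linear function of }([x]_{\omega,k})_{k\le m_\alpha}\quad(x\in X).\end{aligned} \tag{5}$$

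**Proposition III.2.** We have $\kappa_1\le2n$, and $\kappa_j=\kappa$ for all $j>n_{\mathbb T}$.

*Proof.* Stack the bases of $M_1$ and $M_2$ from Lemma II.1. The resulting matrix has rank $q$, and its minors have degree at most $2n$. So its invariant factors have degree at most $2n$. It is a left polynomial multiple of the matrix with rows $S\bar x_l$. By the Cauchy–Binet formula, $d_q$ divides its $q\times q$ minors, and hence $\kappa\le2n$.

Expanding in the Smith form of the stacked matrix shows that every $v\in M$ equals $Sx$ for some $x\in X$ with $\operatorname{ord}_\omega x\ge\operatorname{ord}_\omega v-2n$. Taking $v=Sx_\alpha$ gives $\delta_\alpha\le2n$.

For the second claim, fix $\omega$ and let $n_\omega=\operatorname{ord}_\omega a$. To $v=\sum_{l\le q}f_ld_lg_l\in M$, assign $(v_1,v_2)=\sum_{l\le q}f_l\bar x_l$. This assignment is linear and lowers the order at $\omega$ by at most $\kappa$.

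By (2), at most $n_\omega$ linear conditions on $v$ ensure that $v_1C(zI-A)^{-1}$ has no pole at $\omega$. The same then holds for $v_2=v-v_1$, so $(a/s^{n_\omega})(v_1,v_2)\in X$. The factor $a/s^{n_\omega}$ is invertible modulo $s^K$. Thus, under these conditions, the jet of $v$ lies in $\tilde F^{k-\kappa}$ whenever $\kappa\le k=\operatorname{ord}_\omega v<K$.

If more than $n_\omega$ indices at $\omega$ had $\delta_\alpha>\kappa$, a nontrivial combination of their $Sx_\alpha$ would satisfy the conditions. An index occurring in it with least $k_\alpha$ would have $m_\alpha\ge k_\alpha-\kappa$, a contradiction. Summing over $\omega$ finishes the proof. ∎

The next statement, of Artin–Rees type, handles the relations whose jets vanish.

**Lemma III.3.** Let $M^\circ$ consist of the elements of $M$ whose entries are divisible by $\psi^K$. There are polynomial matrices $H$ and $Z$, with $q$ rows each, such that:

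- The rows of $\psi^KH$ form a basis of $M^\circ$, and $H$ has rank $q$ everywhere on $\mathbb T$.
- The rows of $\psi^{K-\kappa}Z$ lie in $X$, and $SZ=\psi^\kappa H$ row by row.

*Proof.* Let $X^\circ$ consist of the elements of $X$ divisible by $\psi^{K-\kappa}$. Choose polynomials $b_1,b_2$ without zeros on $\mathbb T$ such that $a\mid b_1\psi^{K-\kappa}$ and $d_q\mid b_2\psi^\kappa$. With $b=b_1b_2$,
$$b\psi^Kg_l=S\big(b_1\psi^{K-\kappa}(b_2\psi^\kappa/d_l)\bar x_l\big)\in SX^\circ .$$
Since the $g_l$ are rows of a unimodular matrix, every $v\in M^\circ$ is a polynomial combination of the $\psi^Kg_l$. The module $M^\circ$ also contains every $b\psi^Kg_l$. This gives the first property.

For $v\in M^\circ$, both $bv$ and $\psi^Kv$ lie in $SX^\circ$. As $b$ and $\psi^K$ are coprime, $v\in SX^\circ$. Applying this to the rows of $\psi^KH$ gives $Z$. ∎

## IV. FAULT DISCERNIBILITY OVER LONG HORIZONS

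### A. Splitting a parity relation

**Lemma IV.1.**

(i) If $\deg v<L$, then $\|[v]_{\omega,k}\|\le L^{k+1/2}\|v\|$.

(ii) For $\omega\in\Lambda$ and large $L$, there is a scalar polynomial $\phi_{\omega,L}$ of degree at most $L/2$ whose jet is $1$ at $\omega$ and $0$ at the other points of $\Lambda$, and which satisfies
$$\|s_\omega^k\phi_{\omega,L}\|\lesssim L^{-k-1/2}\qquad(0\le k\le K).$$

(iii) Let $0\le k\le\kappa$ and $h\ge1$ be integers. Among the rows $f$ of width $q$ with $\deg\psi^kf<L$, the inequality
$$\|f\|\lesssim h^k\|\psi^kf\|$$
holds on a subspace of codimension $\lesssim L/h$. For $h=L+1$, it holds for all such rows.

*Proof.* (i) Apply the Cauchy–Schwarz inequality to (1).

(ii) Let $h=\lfloor L/(4K(K+1))\rfloor$ and $\Delta=h^{-1}\sum_{t<h}(z/\omega)^t$. Then $\|\Delta\|=h^{-1/2}$, and $|\Delta|\le\min(1,2/(h|s_\omega|))$ on $\mathbb T$. The polynomial $1-(1-\Delta^{K+1})^K$ has jet $1$ at $\omega$ and modulus at most $2^K|\Delta|^{K+1}$. It therefore satisfies the norm bounds. Multiply it by a fixed polynomial with the prescribed jets.

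(iii) If $u=s_\omega w$, then $\|w_t\|\le\|w_{t-1}\|+\|u_t\|$. Impose $w_t=0$ for $t=h-1,2h-1,\dots$, which concerns at most $\lfloor L/h\rfloor$ coefficients. Then $\|w_t\|\le\sum_{i<h}\|u_{t-i}\|$, and so $\|w\|\le h\|u\|$.

Apply this to $w=\psi f/s_\omega$ for each $\omega\in\Lambda$. By the partial fraction expansion of $1/\psi$, the row $f$ is a fixed linear combination of these rows. Hence $\|f\|\lesssim h\|\psi f\|$. Iterate $k$ times. ∎

Write $\phi_\alpha=\phi_{\omega,L}$, where $\omega$ is the point to which $\alpha$ belongs. Lemma IV.1 and (5) give, for $v\in W_L$,
$$\|\phi_\alpha Sx_\alpha\|\lesssim L^{-k_\alpha-1/2},\qquad \|\phi_\alpha x_\alpha\|\lesssim L^{-m_\alpha-1/2}, \tag{6}$$
$$|c_\alpha(v)|\lesssim L^{k_\alpha+1/2}\|v\|,\qquad |c_\alpha(v)|\lesssim L^{m_\alpha+1/2}|v|_L. \tag{7}$$

**Lemma IV.2.** For large $L$, one can assign to $v\in W_L$, linearly, an element $x^{\rm e}\in X[L]$ and a polynomial row $f$ with the following properties. The row $x^{\rm e}$ has boundedly many nonzero coefficients, and $\deg(\psi^\kappa f)+\deg H<L$. With $v'=v-Sx^{\rm e}$,
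$$v'=\sum_\alpha c_\alpha(v')\phi_\alpha Sx_\alpha+\psi^\kappa fH,\qquad \|x^{\rm e}\|+\|\psi^\kappa f\|\lesssim\|v\|, \tag{8}$$
$$|v|_L\lesssim\|v\|+\sum_\alpha L^{-m_\alpha-1/2}|c_\alpha(v')|+\|f\|. \tag{9}$$

*Proof.* Let $\ell=q\deg H+\deg Z+1$. The last $\ell$ coefficients of the elements of $W_L$ form a subspace of $\mathbb C^{\ell p}$. Because $zW_L\subseteq W_{L+1}$, these subspaces increase with $L$. They are therefore constant from some $L_0$ on.

Fix a linear lifting of this subspace to $X[L_0]$. Apply it to the last $\ell$ coefficients of $v$ and multiply by $z^{L-L_0}$. This defines $x^{\rm e}$, with $\|x^{\rm e}\|\lesssim\|v\|$ and $\deg v'<L-\ell$.

The row $v''=v'-\sum_\alpha c_\alpha(v')\phi_\alpha Sx_\alpha$ has zero jet at every point of $\Lambda$. By Lemma III.3, $v''=\psi^\kappa fH$ for a unique $f$, and this $f$ is divisible by $\psi^{K-\kappa}$. Hence $fZ\in X$ and $S(fZ)=v''$. The rank condition on $H$, together with (6) and (7), gives
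$$\|\psi^\kappa f\|\lesssim\|v''\|\lesssim\|v\|.$$

For large $L$, we have $\deg v''<L-\ell$. Cramer's rule gives $\deg\psi^\kappa f\le\deg v''+(q-1)\deg H$. This proves the degree claim and shows that $fZ\in X[L]$. Thus
$$x^{\rm e}+\sum_\alpha c_\alpha(v')\phi_\alpha x_\alpha+fZ$$
is a preimage of $v$ in $X[L]$, and (9) follows from (6). ∎

### B. Limits of parity spaces

For a row $y$ of degree less than $L$, let $\Pi_\omega y$ be the step function equal to $\sqrt L\,\omega^ty_t$ on $[t/L,(t+1)/L)$. Each $\Pi_\omega$ is an isometry into $L^2(0,1)$. Let $\Pi y=(\Pi_\omega y)_{\omega\in\Lambda}$, an element of the orthogonal sum of these spaces.

We write $y_L\rightharpoonup\xi$ if $\Pi y_L$ converges weakly to $\xi$. We write $y_L\to\xi$, and speak of a strong limit, if $\|y_L-\Pi^*\xi\|\to0$. We have
$$\langle\Pi^*\xi,\Pi^*\xi'\rangle\to\langle\xi,\xi'\rangle .$$
For step functions this follows by summing geometric series in the cross terms $\omega\ne\omega'$, and in general it follows by density. Consequently, a strong limit is a weak limit, and the norms converge along it. Also, $y_L\rightharpoonup\xi$ implies $\|\xi\|\le\liminf\|y_L\|$.

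By (1), $y_L\rightharpoonup\xi$ further implies
$$L^{-k-1/2}[y_L]_{\omega,k}\to\frac1{k!}\int_0^1\tau^k\xi_\omega(\tau)\,d\tau. \tag{10}$$
The right side is the $k$th Taylor coefficient of $\hat\xi_\omega(s)=\int_0^1e^{s\tau}\xi_\omega(\tau)\,d\tau$.

Let $Y$ be a module of polynomial rows, and give each column $c$ an integer weight $w_c\ge0$. Put $L^wy=(L^{w_c}y_c)_c$. For a row of power series in $s$ and $m\in\mathbb Z$, the *level $m$ part* retains only the term in $s^{m+w_c}$ from each column $c$. The *initial form* is the lowest nonzero level part.

The initial forms of the elements of $Y$, expanded at $\omega$, span a $\mathbb C[s]$-module $\operatorname{in}_\omega Y$. Let $\partial=d/d\tau$. Define $Y_\infty$ as the closed span of the functions
$$P(-\partial)u\ \text{ in component }\omega,\qquad \omega\in\Lambda,\quad P\in\operatorname{in}_\omega Y,\quad u\in C_c^\infty(0,1),$$
with all other components zero.

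**Lemma IV.3.** Every $\xi\in Y_\infty$ is a strong limit of a sequence $L^wy_L$ with $y_L\in Y[L]$. Conversely, if $y_L\in Y[L]$ and $L^wy_L\rightharpoonup\xi$ along a subsequence, then $\xi\in Y_\infty$.

*Proof.* Let $y\in Y$ have initial form $P$ at $\omega$, of level $m$. For $u\in C_c^\infty(0,1)$, put
$$u_L=L^{-1/2}\sum_tu(t/L)(z/\omega)^t.$$
Finite differences give $(Ls_\omega)^ku_L\to(-\partial)^ku$ in component $\omega$. Hence $y_L=L^mu_Ly$ lies in $Y[L]$ for large $L$, and $L^wy_L\to P(-\partial)u$. Strong limits form a closed subspace, so the first claim follows.

For the converse, fix $\omega$ and $m$, and discard all levels above $m$ from $L^{-m-1/2}y_L$. By (10), the result tends to the level $m$ part of $\hat\xi_\omega$. Such truncations of elements of $Y$ form a finite-dimensional space, so the limit is itself a truncation of an element of $Y$. It is therefore zero or an initial form. We have shown that
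$$\text{every level part of }\hat\xi_\omega\text{ lies in }\operatorname{in}_\omega Y. \tag{11}$$

Property (11) is preserved by multiplication by a scalar entire function. It is also preserved by the substitution $\hat\xi_{\omega,c}(s)\mapsto\lambda^{-w_c}\hat\xi_{\omega,c}(\lambda s)$. For $0<\lambda<1$, this substitution shrinks the support to $[0,\lambda]$. Convolve the result with a mollifier supported in $(0,1-\lambda)$. As $\lambda\to1$, this approximates $\xi_\omega$ in $L^2$ by functions in $C_c^\infty(0,1)$ satisfying (11). We may thus assume that $\xi_\omega\in C_c^\infty(0,1)$.

A generating matrix of $\operatorname{in}_\omega Y$ made of initial forms has the shape $\operatorname{diag}(s^{m_i})\,W\operatorname{diag}(s^{w_c})$ with $W$ constant. Its rank is constant for $s\ne0$. By the Smith form, $\operatorname{in}_\omega Y$ is generated by rows $p_lV_l$, where the $V_l$ are the rows of a unimodular matrix $V$ and each $p_l$ is zero or a power of $s$.

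Multiplication by $s$ corresponds to $-\partial$, so the entries of $\hat\xi_\omega V^{-1}$ are transforms of functions $\zeta_l\in C_c^\infty(0,1)$. By (11), $\hat\xi_\omega$ agrees with elements of $\operatorname{in}_\omega Y$ to arbitrarily high order at $0$. Hence $\zeta_l=0$ if $p_l=0$. If $p_l=s^e$, the first $e$ moments of $\zeta_l$ vanish, so $\zeta_l=(-\partial)^eu_l$ for some $u_l\in C_c^\infty(0,1)$. Therefore $\xi_\omega=\sum_{p_l\neq0}(p_lV_l)(-\partial)u_l$, as required. ∎

Fix an integer $\delta\ge\max(\kappa,1)$. Let $N_\infty$ be the limit space of $N$ with zero weights. Let $\Gamma^\delta_\infty$ be the limit space of the graph $\Gamma=\{(x,Sx):x\in X\}$, with weight $0$ on $x$ and weight $\delta$ on $Sx$.

**Lemma IV.4.** Suppose that $x_L\in X[L]$ and $(x_L,L^\delta Sx_L)\rightharpoonup(\xi,\eta)$ along a subsequence. Then, along that subsequence,
$$|Sx_L|_L\to\operatorname{dist}(\xi,N_\infty).$$

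*Proof.* We have $|Sx_L|_L=\operatorname{dist}(x_L,N[L])$. The projections of $x_L$ onto $N[L]$ are bounded, and their weak limit points lie in $N_\infty$. This gives $\liminf|Sx_L|_L\ge\operatorname{dist}(\xi,N_\infty)$.

By Lemma IV.3, there are $x_L'\in X[L]$ with $(x_L',L^\delta Sx_L')\to(\xi,\eta)$. The point of $N_\infty$ nearest to $\xi$ is also a strong limit of elements of $N[L]$. Hence $\limsup|Sx_L'|_L\le\operatorname{dist}(\xi,N_\infty)$. After subtracting $x_L'$, it suffices to treat the case $(\xi,\eta)=0$.

Apply Lemma IV.2 to $v=Sx_L$, for which $\|v\|=O(L^{-\delta})$. The sequence $L^\delta x^{\rm e}$ is bounded and has boundedly many nonzero coefficients, so it tends weakly to zero. Thus $x_L-x^{\rm e}\rightharpoonup0$ and $L^\delta v'\rightharpoonup0$. By (5) and (10),
$$c_\alpha(v')=o(L^{m_\alpha+1/2})\qquad\text{and}\qquad c_\alpha(v')=o(L^{k_\alpha-\delta+1/2}). \tag{12}$$
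In view of (9), it remains to show that $\|f\|\to0$. If $\delta>\kappa$, Lemma IV.1(iii) gives $\|f\|=O(L^{\kappa-\delta})$.

Suppose that $\delta=\kappa$, and consider the bounded sequence $u_L=L^\kappa\psi^\kappa f$. By (6), (8) and (12), $u_LH\rightharpoonup0$. Any weak limit point $\zeta$ of $u_L$ therefore satisfies $\zeta_\omega H(\omega)=0$ for each $\omega$. Since $H(\omega)$ has full row rank, $u_L\rightharpoonup0$.

The $t$th coefficient of $u_L/s_\omega$ is
$$-\omega^{-t}\sqrt L\int_0^{(t+1)/L}\Pi_\omega u_L .$$
Primitives of a weakly null sequence in $L^2(0,1)$ tend to zero uniformly. Hence $\|u_L/s_\omega\|=o(L)$, and partial fractions give $\|u_L/\psi\|=o(L)$. Lemma IV.1(iii) with $k=\kappa-1$ now yields $L^\kappa\|f\|=o(L^\kappa)$. ∎

### C. Angles between two dictionaries

For $\kappa\ge1$, let $0<\beta_1\le\beta_2\le\cdots$ be the square roots of the eigenvalues of the clamped problem
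$$(-1)^\kappa u^{(2\kappa)}=\beta^2u,\qquad u^{(k)}(0)=u^{(k)}(1)=0\quad(0\le k<\kappa).$$
For $\kappa=1$, these are $\beta_m=m\pi$.

**Theorem IV.5.** For every system and every two fault classes as in Section II, the following statements hold.

(i) For $L\ge n$,
$$d_\cap(L)=(\rho_1+\rho_2-\rho_{12})L+\chi_0+\chi_{12}-\chi_1-\chi_2 .$$

(ii) There are constants $c_-,c_+>0$, depending only on the system matrices, such that
$$c_-\Big(\frac jL\Big)^{\kappa_j}\le\theta_j(L)\le c_+\Big(\frac jL\Big)^{\kappa_j}\qquad(L\ge1,\ 1\le j\le pL).$$
Here $2n\ge\kappa_1\ge\kappa_2\ge\cdots$, and $\kappa_j=\kappa$ for $j>n_{\mathbb T}$.

(iii) If $\kappa_j\ge1$, the limit $\Theta_j=\lim_{L\to\infty}L^{\kappa_j}\theta_j(L)$ exists in $(0,\infty)$. It equals
$$\Theta_j=\sqrt2\,\inf_E\ \max_{0\ne(\xi,\eta)\in E}\frac{\|\eta\|}{\operatorname{dist}(\xi,N_\infty)}, \tag{13}$$
where $E$ ranges over the $j$-dimensional subspaces of $\Gamma^{\kappa_j}_\infty$ on which the denominator is a norm.

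(iv) Suppose that $A$ has no eigenvalue on $\mathbb T$ and that $\kappa\ge1$. Then $\Theta_1,\Theta_2,\dots$ is the increasing arrangement, with multiplicity, of the products $\gamma\beta_m$, where $m\ge1$ and $\gamma$ runs through all contact coefficients at all points of $\mathbb T$.

*Proof.* **(First part):** By Lemma II.1,
$$d_\cap(L)=\dim M_0[L]-\dim M_1[L]-\dim M_2[L]+\dim M_{12}[L],$$
and $\dim M_\star[L]=(p-\rho_\star)L-n+\chi_\star$ for $L\ge n$.

**(Second part, lower bound):** The properties of the exponents are given by Proposition III.2. The numbers $\theta_j$ and $\sigma_j$ are comparable, and finitely many horizons can be absorbed into the constants. It is therefore enough to estimate $\sigma_j$ for large $L$.

Fewer than $j$ indices have $\delta_\alpha>\kappa_j$. Impose $c_\alpha(v')=0$ for these. Then (7)–(9) and Lemma IV.1(iii) give $|v|_L\lesssim L^{\kappa_j}\|v\|$ on a subspace of $W_L$ of codimension less than $j$. Every $j$-dimensional subspace meets this one nontrivially, so (3) gives $\sigma_j\gtrsim L^{-\kappa_j}$. This settles any bounded range of $j$.

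Now let $j$ exceed twice the total number of indices $\alpha$, so that $\kappa_j=\kappa$. Impose $c_\alpha(v')=0$ for every $\alpha$. Also impose on $f$ the conditions of Lemma IV.1(iii) with $h=\lceil C_0L/j\rceil$. For a large enough constant $C_0$, there are fewer than $j$ conditions in total. Under them,
$$|v|_L\lesssim h^\kappa\|v\|\lesssim(L/j)^\kappa\|v\|,$$
where we used $j\le pL$. Hence $\sigma_j\gtrsim(j/L)^\kappa$.

**(Second part, upper bound):** Suppose first that $\kappa_j>\kappa$. Let $E$ be spanned by the rows $\phi_\alpha Sx_\alpha$ for the $j$ largest losses. The coordinates of $v\in E$ with respect to these rows are the $c_\alpha(v)$, so $\dim E=j$. By (6) and (7), summing over these $j$ indices,
$$\|v\|\lesssim\sum_\alpha L^{m_\alpha-k_\alpha}|v|_L\lesssim L^{-\kappa_j}|v|_L .$$
The bound follows from (3).

Suppose next that $\kappa_j=\kappa$, and put $h=\lfloor L/j\rfloor$. If $\kappa=0$ or $h$ is below a fixed constant, the inequality $\sigma_j\le1$ suffices. Otherwise, choose $\omega$ with $\operatorname{ord}_\omega d_q=\kappa$. Consider the $j$-dimensional space of rows
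$$v=S(aF\bar x_q),\qquad F=\sum_{i<j}\lambda_iz^{ih}\phi_{\omega,h},\qquad \lambda\in\mathbb C^j .$$
For large $h$, these rows lie in $W_L$.

By (4), every preimage of $v$ in $\bar X$ has $q$th coordinate $aF$. The $\bar x_l(z)$ are uniformly independent on $\mathbb T$, so $|v|_L\gtrsim\|aF\|$. On the other hand, $\|v\|\lesssim\|s^\kappa aF\|$.

For large $h$, the $j$ summands of $aF$ have disjoint coefficient supports, and so do those of $s^\kappa aF$. With $n_\omega=\operatorname{ord}_\omega a$, Lemma IV.1(i) and (ii) give
$$\|a\phi_{\omega,h}\|\gtrsim h^{-n_\omega-1/2},\qquad \|s^\kappa a\phi_{\omega,h}\|\lesssim h^{-n_\omega-\kappa-1/2}.$$
Thus $\|v\|\lesssim h^{-\kappa}|v|_L$, and (3) gives $\sigma_j\lesssim(j/L)^\kappa$.

**(Third part):** Let $\delta=\kappa_j$, and let $\mu$ be the infimum in (13). Given an admissible $E$, approximate a basis of $E$ strongly, using Lemma IV.3. By Lemma IV.4, the quadratic forms $L^{2\delta}\|Sx\|^2$ and $|Sx|_L^2$ on the coordinate space $\mathbb C^j$ converge to $\|\eta\|^2$ and $\operatorname{dist}(\xi,N_\infty)^2$. The latter form is positive definite. Hence (3) gives $\limsup L^\delta\sigma_j\le\mu$.

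Conversely, $L^\delta\sigma_j$ is bounded by (ii). Pass to a subsequence along which it tends to its lower limit $\mu'$. For large $L$, there are orthonormal right singular vectors $x_L^1,\dots,x_L^j\in X[L]$ of $S$, orthogonal to $N[L]$, with singular values at most $\sigma_j$. Along a further subsequence,
$$(x_L^i,L^\delta Sx_L^i)\rightharpoonup(\xi^i,\eta^i)\in\Gamma_\infty^\delta .$$
Lemma IV.4 and lower semicontinuity of the norm give, for all $\lambda\in\mathbb C^j$,
$$\operatorname{dist}\Big(\sum_i\lambda_i\xi^i,N_\infty\Big)=\|\lambda\|,\qquad \Big\|\sum_i\lambda_i\eta^i\Big\|\le\mu'\|\lambda\|.$$
So $\mu\le\mu'$, and $L^\delta\sigma_j\to\mu$. The limit is positive and finite by (ii). Finally, $\theta_j/\sigma_j\to\sqrt2$.

**(Fourth part):** Now $\kappa_j=\kappa$ for all $j$. Since $a\bar X\subseteq X\subseteq\bar X$ and $a(\omega)\ne0$, initial forms can be computed with $\bar X$ in place of $X$. For $x=\sum_lf_l\bar x_l$,
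$$\operatorname{ord}_\omega x=\min_l\operatorname{ord}_\omega f_l,\qquad \operatorname{ord}_\omega Sx=\min_{l\le q}(e_l+\operatorname{ord}_\omega f_l).$$
It follows that $\operatorname{in}_\omega\Gamma$ is generated by
$$(\bar x_l(\omega),s^\kappa\hat g_l)\ \ (l\in I),\qquad (0,s^{e_l}\hat g_l)\ \ (l\in I'),\qquad (\bar x_l(\omega),0)\ \ (l\in I'').$$
Similarly, $\operatorname{in}_\omega N$ is generated by the $\bar x_l(\omega)$ with $l\in I''$. The component of $\Gamma^\kappa_\infty$ at $\omega$ therefore consists of the pairs
$$\xi_\omega=\sum_{l\in I\cup I''}u_l\bar x_l(\omega),\qquad \eta_\omega=\sum_{l\le q}\big((-\partial)^{e_l}u_l\big)\hat g_l .$$
Here $u_l$ lies in the Sobolev space $H_0^{e_l}(0,1)$ for $l\le q$, and in $L^2(0,1)=H_0^0(0,1)$ for $l>q$.

This component contributes $\int\mathfrak b_\omega(u_I)$ to the squared denominator of (13). It contributes at least $\int\mathfrak a_\omega(u_I^{(\kappa)})$ to the squared numerator. Equality is attained by a choice of $u_{I'}$ that is linear in $u_I$, because $\partial^{\kappa-e}$ maps $H_0^\kappa$ into $H_0^e$.

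Diagonalize $\mathfrak a_\omega$ and $\mathfrak b_\omega$ simultaneously. Then $\Theta_j^2$ is the $j$th min–max value of the direct sum of the forms $\gamma^2\int|u^{(\kappa)}|^2$ on $H_0^\kappa(0,1)$, relative to $\int|u|^2$. The eigenvalues of this direct sum are the numbers $\gamma^2\beta_m^2$. ∎

**Remark IV.1.** Compare actuator $i$ with sensor $j$ under the assumptions of [1], and suppose that the actuator controls the state. In the notation of [1], part (i) gives $\zeta^{i,\Omega}-\zeta^i$, where $\Omega$ contains all outputs except $j$. The value $\zeta^{i,\Omega}$ stated there must therefore be read as excluding zeros shared with output $j$. For instance, the plant $(1,1,1)^\top/z$ has $\zeta^{i,\Omega}=\zeta^i=1$ and $d_\cap=0$.

**Remark IV.2.** Suppose that neither an eigenvalue of $A$ nor a transmission zero of $G_{12}$ lies on $\mathbb T$. Then Lemma III.1(ii) and Theorem IV.5(ii) bound all nonzero angles away from zero, uniformly in $L$. This includes unstable and non-minimum-phase plants. For no system is a nonzero angle exponentially small in $L$.

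**Remark IV.3.** By Lemma II.1, $M_\star[n+1]$ generates $M_\star$. For actuator and sensor faults, $\mathcal D_L^i$ consists, up to sign, of columns of the healthy kernel representation $[-\mathcal K^y_L\mathcal T^u_L\ \ \mathcal K^y_L]$. Exact healthy data that identify this representation at the single horizon $n+1$ therefore determine every $\kappa_j$ and $\Theta_j$.

### D. Isolation under noise

Let the observed residual be $r=r^\circ+\nu$, where $\nu$ is standard Gaussian. This covers the innovation model of [1] with white Gaussian innovations of covariance $\Sigma_e\succ0$ and gain $K_e$. Whitening that model replaces $(A,B_i,C,D_i)$ by
$$(A-K_eC,\ B_i-K_eD_i,\ \Sigma_e^{-1/2}C,\ \Sigma_e^{-1/2}D_i),$$
and Theorem IV.5 is then applied to these matrices.

Consider the two hypotheses
$$r^\circ\in U_i,\qquad \operatorname{dist}(r^\circ,U_1\cap U_2)\ge\varrho\qquad(i=1,2).$$
Let $\mathcal E_L(\varrho)$ be the infimum, over all classifiers, of the worst-case probability of choosing the wrong hypothesis.

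**Corollary IV.6.** Suppose that $\kappa_1\ge1$, and let $\Phi$ be the standard normal distribution function. For every $b>0$,
$$\lim_{L\to\infty}\mathcal E_L(bL^{\kappa_1})=\Phi(-b\Theta_1/2).$$

*Proof.* Let $\varrho=bL^{\kappa_1}$. The two principal vectors for $\theta_1$, scaled to length $\varrho$, satisfy the respective hypotheses. They are at distance $2\varrho\sin(\theta_1/2)$. The Neyman–Pearson lemma gives $\mathcal E_L(\varrho)\ge\Phi(-\varrho\sin(\theta_1/2))$.

For the upper bound, let $U_i'=U_i\cap(U_1\cap U_2)^\perp$. Write the orthogonal projection of $r$ onto $U_1'+U_2'$ as $Q_1r+Q_2r$, with $Q_ir\in U_i'$. Choose class 1 exactly when
$$T=\|Q_1r\|^2-\|Q_2r\|^2>0.$$
A computation in each principal plane shows that $\|Q_i\|\le1/\sin\theta_1$. It also shows that $R=Q_1^\top Q_1-Q_2^\top Q_2$ has eigenvalues $\pm1/\sin\theta_j$ on the $j$th plane. Its remaining eigenvalues belong to $\{0,\pm1\}$. Since $\kappa_1\ge1$,
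$$\mathbb E(\nu^\top R\nu)^2=(\operatorname{tr}R)^2+2\operatorname{tr}R^2\le p^2L^2+\frac{2pL}{\sin^2\theta_1}=o(\varrho^4).$$

Under hypothesis 1, we have $Q_2r^\circ=0$ and $\varrho':=\|Q_1r^\circ\|\ge\varrho$. Therefore
$$T=\varrho'^2+2\langle Q_1r^\circ,Q_1\nu\rangle+\nu^\top R\nu .$$
The middle term is a centered Gaussian with standard deviation at most $2\varrho'/\sin\theta_1$. For each $\varepsilon\in(0,1)$, Markov's inequality bounds the error probability by
$$\Phi\big(-(1-\varepsilon)\varrho\sin(\theta_1)/2\big)+o(1),$$
uniformly in $r^\circ$. Hypothesis 2 is symmetric. Apply Theorem IV.5(iii) and let $\varepsilon\to0$. ∎

## V. EXAMPLES

**Scenario 1.** Let $y_k=(u_k,\ u_k-u_{k-1})^\top$, and compare the actuator with the first sensor. The angle $\vartheta$ between the frequency responses satisfies $\tan\vartheta=|z-1|$, so $\kappa=\gamma=1$. The two parity spaces consist of the rows $((1-z)f,zf)$ and $(0,zf)$, respectively, with $\deg f<L-1$. Hence the $\tan\theta_j$ are the singular values of $f\mapsto(1-z)f$:
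$$\tan\theta_j(L)=2\sin\frac{j\pi}{2L}\qquad(1\le j<L).$$
This agrees with the value $\Theta_j=j\pi$ from Theorem IV.5(iv).

The same angles arise for $x_{k+1}=x_k+u_k$, $y_k=(u_k,x_k)^\top$, when the actuator is compared with the second sensor. In that case $d_\cap(L)=0$. The faults are perfectly discernible without noise, yet a fixed error probability requires a residual norm of order $L$.

**Scenario 2.** Take the double integrator $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ with two position sensors and one velocity sensor. Compare the two position sensors. Their frequency responses are constant and orthogonal, so $\kappa=0$.

For $L\ge2$, let $\mathbf t=(t-(L-1)/2)_{t<L}$ and $w=-L\mathbf t/\|\mathbf t\|^2$. Ordered by sensor, $M_1[L]$ is the orthogonal sum of
$$\{(0,v,0):v\perp\mathbf 1,\mathbf t\},\qquad \{(0,0,v):v\perp\mathbf 1\},\qquad \operatorname{span}(0,w,\mathbf 1).$$
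The space $M_2[L]$ is obtained by exchanging the first two entries. There is thus exactly one angle in $(0,\pi/2)$, and
$$\cos\theta_1(L)=\frac{L^2-1}{L^2+11}.$$
So $\kappa_1=1$, $\kappa_2=0$ and $\Theta_1=\sqrt{24}$. The frequency responses give no indication of this small angle.

**Scenario 3.** Let $A$ be an $n\times n$ Jordan block at $1$. Consider two actuators that both drive its last state, with
$$G_1=\begin{bmatrix}1\\(z-1)^{-n}\end{bmatrix},\qquad G_2=\begin{bmatrix}1\\1+(z-1)^{-n}\end{bmatrix}.$$
Since $\det[G_1\ G_2]=1$, the angle between the responses satisfies
$$\sin\vartheta=\frac1{\|G_1(z)\|\,\|G_2(z)\|}\sim|z-1|^{2n}\qquad(z\to1).$$
Hence $\kappa_j=2n$ for every $j$, and the bound $2n$ cannot be lowered.

## VI. CONCLUSIONS

The nonzero angles between two exact fault dictionaries obey integer power laws in the horizon. All but at most $n_{\mathbb T}$ of the exponents equal the contact order of the two frequency responses. When the smallest nonzero angle tends to zero, its exponent and limiting constant determine the best achievable isolation error under white Gaussian residual noise. The effect of estimating the dictionaries from noisy data is not addressed here.
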